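\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand\Z{\mathbb Z}
\newcommand\R{\mathbb R}
\newcommand\ep\varepsilon
\newcommand\al\alpha
\newcommand\ga\gamma
\newcommand\de\delta
\newcommand\la\lambda
\newcommand\ph\varphi
\newcommand\Id{\mathrm{Id}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[Steady states and sparse certificates]
{Steady states and horizon-independent degree bounds for sparse sums of squares certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider discrete-time optimal control problems with polynomial data on a box and ask whether sparse sums of squares certificates of one fixed degree give the exact optimum for all long horizons. We prove that they do if the problem is strictly dissipative at a nondegenerate, linearly controllable interior steady state, and the optimal ways into and out of this state are unique and nondegenerate. No convexity is needed, and the bound survives small time-dependent perturbations of bounded degree. With box constraints only, a $C^2$-small change of the costs achieves these hypotheses whenever an interior steady state is optimal on average. A periodic orbit cannot take the place of the steady state: for every period at least three, there is an open set of scalar problems whose required degree grows at least exponentially along an arithmetic progression of horizons.
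\end{abstract}

\maketitle

\section{Introduction}

Put $K:=[-1,1]$, and let the \emph{blocks} $I_1,\dots,I_r$ cover $\{1,\dots,\nu\}$ and have the running intersection property
\begin{equation}\tag{RIP}\label{rip}
\text{for each $i\ge2$, some $I_k$ with $k<i$ contains $I_i\cap(I_1\cup\dots\cup I_{i-1})$.}
\end{equation}
Call a polynomial \emph{sparse} if it lies in $\R[X_{I_1}]+\dots+\R[X_{I_r}]$, where $X_I:=(X_i)_{i\in I}$. A \emph{sparse problem} asks for the minimum $f^*$ of a sparse polynomial $f$ on $K^\nu$ under finitely many polynomial constraints $g\ge0$ and $h=0$, each of which belongs to a block and uses only its variables. We count the \emph{box constraint} $1-X_i^2\ge0$ among the constraints. It belongs to every block containing $i$. A \emph{certificate of degree $d$} for a polynomial writes it as a sum of terms $\sigma$, $\sigma g$ and $\pi h$ of degree at most $d$. Here $\sigma$ is a sum of squares, $\pi$ is a polynomial, and the factors of each term belong to one block. Maximizing $\ga$ such that $f-\ga$ has a certificate of degree $d$ is a semidefinite program, introduced by Waki, Kim, Kojima and Muramatsu \cite{w}. These programs converge \cite{l,km}:

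\begin{theorem}[Lasserre, Kojima, Muramatsu]\label{sparse}
If $\ga<f^*$, then $f-\ga$ has a certificate.
\end{theorem}

Grimm, Netzer and Schweighofer \cite{gns} found a direct proof. They remove the constraints by explicit multipliers, split what remains into positive polynomials on the blocks, and apply a dense representation theorem to each piece. We will use the same three steps, with the following matrix result \cite{sh} in the last one.

\begin{theorem}[Scherer, Hol]\label{matrix}
A symmetric matrix over $\R[X_I]$ which is positive definite on $K^I$ equals $S_0+\sum_{i\in I}(1-X_i^2)S_i$, where each $S_i$ has the form $G^\top G$ with a polynomial matrix $G$.
\end{theorem}

The motivation named in \cite{gns} is the control of discrete-time systems. With states $x_t\in K^n$, inputs $u_t\in K^m$ and \emph{stages} $z_t:=(x_t,u_t,x_{t+1})$, the problem of horizon $T$ is
\begin{equation}\tag{$P_T$}\label{PT}
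\begin{gathered}
\text{minimize}\quad f_T:=a(x_0)+\sum_{t=0}^{T-1}\ell(z_t)+b(x_T)\\
\text{subject to}\quad x_0\in S_{\mathrm{in}},\quad z_0,\dots,z_{T-1}\in S,\quad x_T\in S_{\mathrm{out}}.
\end{gathered}
\end{equation}
The three sets are given by constraints. Those on $z=(x,u,y)\in S$ typically include the dynamics $y=F(x,u)$. The blocks are $x_0,z_0,\dots,z_{T-1},x_T$. For polynomial data, let $d(T)$ be the least $d$ such that $f_T-\ga$ has a certificate of degree $d$ for all $\ga<f_T^*$, and let $d(T):=\infty$ if there is none. For fixed $d$, the size of the semidefinite program is linear in $T$. To solve the nonconvex problem \eqref{PT} exactly at this size, one needs $d(T)$ to be bounded.

Low degrees do remarkably well in computations \cite{w,kang}, but the known theory does not give such a bound. The estimates of Korda, Magron and R\'ios-Zertuche \cite{kmr} need $\ga<f^*$ and grow with the number of blocks. For a single dense problem, Marshall \cite{mar} and Nie \cite{nie} proved exactness under classical optimality conditions. The closest sparse results that we know are the tightness criteria of Nie, Qu, Tang and Zhang \cite{nqtz} and of Fantuzzi and Fuentes \cite{ff}. Apart from special classes, such as SOS-convex problems, they say nothing about uniformity in $T$.

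In Theorem \ref{main}, we bound $d(T)$ for all large $T$. The hypotheses are a nondegenerate form of strict dissipativity at an interior steady state, linear controllability there, and uniqueness and nondegeneracy of the optimal entry and exit. Dissipativity and controllability are the usual assumptions of turnpike theory \cite{fg}. For box constraints, Corollary \ref{generic} shows that they are all generic, in the $C^2$ sense, among problems with an optimal interior steady state. The bound comes from compactness and is not explicit.

In Section \ref{periodic}, we show for scalar states why a hypothesis of this kind is needed. For almost every stage cost of degree at least five, $d(T)$ can only be bounded if a periodic orbit is optimal. Periodicity alone is not enough for any period greater than one. From period three on, there is an open set of problems with $d(T)\ge e^{cT}$ along a progression of horizons.

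\section{The Theorem}

We allow $C^2$ data wherever no certificate is involved. Call a minimization problem on $K^\nu$ \emph{regular} if it has exactly one minimizer $x^*$ and the following conditions hold there. The gradients of the active constraints are linearly independent, each box constraint being counted once. The Lagrange multipliers of the active inequalities are positive. The Hessian of the Lagrangian $f-\sum\la_gg-\sum\la_hh$ is positive definite on the common kernel of the active gradients.

After a $C^2$-small change of the data other than the box, a regular problem is still regular with the same active constraints, and its minimizer and multipliers move continuously. Indeed, the implicit function theorem continues them to a locally unique solution of the Karush--Kuhn--Tucker system \cite{fia}. This gives a feasible point of almost the same cost, so by compactness every new minimizer is close to $x^*$. It then has multipliers close to the old ones and must be the continued solution. We refer to this as \emph{stability}.

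We also use the following consequence of the Weierstrass theorem.
\begin{equation}\tag{W}\label{W}
\parbox{0.85\textwidth}{If $\ph$ is continuous on a compact neighbourhood of $0$ and $\ph=p_0+o(|y|^2)$ at $0$ for a polynomial $p_0$, then for each $\eta>0$ there is a polynomial $p$ with $|\ph-p|\le\eta|y|^2$ on that neighbourhood.}
\end{equation}
To see it, approximate the continuous function $(\ph-p_0)/|y|^2$.

The first lemma is a version of \cite[Lemma 3]{gns} which admits a zero. Given $x^*\in K^\nu$, call $F\in\R[X_I]$ \emph{sharp} if $F(x_I^*)=0$ and $F\ge\eta|X_I-x_I^*|^2$ on $[-2,2]^I$ for some $\eta>0$.

\begin{lemma}\label{split}
Every sparse sharp $F\in\R[X_1,\dots,X_\nu]$ can be written as
$$F=\sum_{j=1}^r(X_{I_j}-x^*_{I_j})^\top A_j\,(X_{I_j}-x^*_{I_j})$$
with symmetric matrices $A_j$ over $\R[X_{I_j}]$ that are positive definite on $K^{I_j}$.
\end{lemma}

\begin{proof}
Move the origin to $x^*$, which is interior to the larger cube. All inequalities below refer to that cube. We first show by induction on $r$ that $F$ is a sum of sharp elements of the rings $\R[X_{I_j}]$. For $r\ge2$, write $F=F'(x,y)+F_r(y,z)$, where $F'$ comes from the first $r-1$ blocks and $y$ lists the variables they share with $I_r$. Choose $\eta>0$ with $F\ge3\eta(|x|^2+|y|^2+|z|^2)$. The continuous function
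$$\ph(y):=\min_x\bigl(F'(x,y)-\eta|x|^2\bigr)$$
satisfies $F'-\ph\ge\eta|x|^2$ and $F_r+\ph\ge3\eta(|y|^2+|z|^2)$. Since
$$F'(x,0)-\eta|x|^2\ge F'(0,0)+2\eta|x|^2,$$
the minimum for $y=0$ is attained only at $x=0$, with positive definite Hessian. Hence $\ph$ is smooth near $0$. By \eqref{W}, there is a polynomial $p$ with $\ph-2\eta|y|^2\le p\le\ph-\eta|y|^2$. Then $F'-p$ and $F_r+p$ are sharp. By \eqref{rip}, the induction hypothesis applies to $F'-p$.

A sharp polynomial on one block equals $X^\top B(X)X$ for a symmetric polynomial matrix $B$ with $B(0)$ positive definite. Put $A:=B+k(|X|^2\Id-XX^\top)$. For a unit vector $v$, the number $|x|^2-(v\cdot x)^2$ is nonnegative. It vanishes only if $x$ is a multiple of $v$, and in that case $v^\top B(x)v>0$. By compactness, $A$ is positive definite on the cube for large $k$.
\end{proof}

The multipliers in the next proof adapt those of \cite[Theorem 4]{gns}. Helton and Nie \cite{hn} obtained uniform degrees from matrix certificates in a similar way, for convex problems.

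\begin{lemma}\label{compact}
Consider a compact family of regular sparse problems with fixed blocks, a fixed number of constraints of each kind in each block, and data of bounded degree. There are $d$ and $\eta>0$ such that $f-f^*-\eta|X-x^*|^2$ has a certificate of degree $d$ for every member of the family.
\end{lemma}

\begin{proof}
It suffices to treat a neighbourhood of one regular problem. Choose $\kappa>0$ with $\kappa g\le1$ on $[-2,2]^\nu$ for all inequality constraints $g$. Put $w_g:=\la_g$ if $g$ is active. Otherwise put $w_g:=|X_I-x_I^*|^2$, where $I$ is a block to which $g$ belongs. The sparse polynomials
$$F_k:=f-f^*-\sum_gw_g(1-\kappa g)^{2k}g-\sum_h(\la_h-kh)h$$
vanish together with their gradients at $x^*$, and $F_k\le F_{k+1}$ on $[-2,2]^\nu$. Up to terms tending to zero as $k\to\infty$, the Hessian of $F_k$ at $x^*$ is that of the Lagrangian plus
$$4k\kappa\sum_{g\text{ active}}\la_g\nabla g\nabla g^\top+2k\sum_h\nabla h\nabla h^\top.$$
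It is therefore positive definite for large $k$. By monotonicity, all $F_k$ with $k$ large are positive on one punctured neighbourhood of $x^*$. At a feasible $x\ne x^*$, we have $F_k(x)\to f(x)-f^*>0$. At an infeasible $x$, we have $F_k(x)\to\infty$, because $g(x)<0$ implies $w_g(x)>0$. Compactness and monotonicity give a $k$ for which $F_k$ is sharp. Fix it, and take the matrices $A_j$ from Lemma \ref{split}. Choose $\eta>0$ so that each $A_j-\eta\Id$ is still positive definite on $K^{I_j}$.

For a nearby problem with minimizer $x'$, form $F_k'$ from its own data, minimizer and multipliers, keeping $\kappa$ and $k$. By stability,
$$F_k'-\sum_j(X_{I_j}-x'_{I_j})^\top A_j\,(X_{I_j}-x'_{I_j})$$
is a sparse polynomial of bounded degree with small coefficients. Expand it in powers of $X-x'$. Every monomial that occurs has degree at least two and uses the variables of one block. Absorbing these monomials gives
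$$F_k'=\sum_j(X_{I_j}-x'_{I_j})^\top A_j'\,(X_{I_j}-x'_{I_j}),$$
where $A_j'$ is close to $A_j$ in a fixed finite-dimensional space of symmetric polynomial matrices. In this space, $A_j-\eta\Id$ is interior to a simplex whose vertices are positive definite on $K^{I_j}$. Apply Theorem \ref{matrix} to the vertices. Convex combinations then represent every $A'_j-\eta\Id$ in bounded degree. Since the blocks cover all variables, $F'_k-\eta|X-x'|^2$ has a certificate of bounded degree. It remains to add the constraint terms in the definition of $F_k'$.
\end{proof}

Lemma \ref{compact} concerns a fixed number of variables. To let the horizon grow, we make three assumptions on the $C^2$ data of \eqref{PT}.

\begin{enumerate}[({A}1)]
\item \emph{Dissipativity.} For some $P\in C^2(K^n)$, the problem of minimizing $\ell(x,u,y)+P(x)-P(y)$ on $S$ is regular. Its minimizer is a steady state $\bar z=(\bar x,\bar u,\bar x)$ with $\bar x$ interior to $K^n$.
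\end{enumerate}

Replacing $a,\ell,b$ by $a-P$, $\ell+P(x)-P(y)-c$, $b+P$ with a constant $c$ changes $f_T$ only by a constant. We call this a \emph{rotation}. After the rotation given by (A1), we have $\ell\ge0$ on $S$, with equality only at $\bar z$. Assumption (A3) refers to these rotated costs.

\begin{enumerate}[({A}1)]
\setcounter{enumi}{1}
\item \emph{Controllability.} For some $N\ge1$, consider the stage constraints, including the input bounds, that are active along $z_0=\dots=z_{N-1}=\bar z$. Their gradients with respect to the \emph{inner} variables, that is, all variables except $x_0$ and $x_N$, are linearly independent.
\item \emph{Entry and exit.} The entry problem of minimizing $a(x_0)+\sum_{t\ge0}\ell(z_t)$ subject to $x_0\in S_{\mathrm{in}}$ and $z_t\in S$ has a finite value and is regular. The same holds for the exit problem of minimizing $\sum_{t<0}\ell(z_t)+b(x_0)$ subject to $z_t\in S$ and $x_0\in S_{\mathrm{out}}$.
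\end{enumerate}

If only the equations $y=F(x,u)$ are active at $\bar z$, then (A2) is Kalman's rank condition for the linearized system. For the infinite problems in (A3), regularity means the following. The minimizer is unique. Any finitely many active gradients are independent. Multipliers exist and are positive for the active inequalities. The Hessian of the Lagrangian is positive at each nonzero square summable direction annihilated by the active gradients. Stationarity makes sense because each variable occurs in finitely many terms, and we will see that the multipliers are bounded.

For $\al\in\R^n$, the \emph{head} of length $M$ with \emph{tilt} $\al$ is the problem
$$\text{minimize}\quad a(x_0)+\sum_{t=0}^{M-1}\ell(z_t)-\al\cdot(x_M-\bar x)\quad\text{subject to}\quad x_0\in S_{\mathrm{in}},\ z_t\in S.$$
Likewise, the \emph{tail} consists of the last $M$ stages, the terminal data and the term $+\al\cdot(x_{T-M}-\bar x)$. We call $x_M$ and $x_{T-M}$ their \emph{free ends}.

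\begin{lemma}\label{head}
Assume {\rm(A1)--(A3)} and use the rotated costs. There is $\ep>0$ such that, for all large $M$, the head and the tail are regular for every $|\al|\le\ep$. For $\al=0$, the free ends of their minimizers tend to $\bar x$ as $M\to\infty$.
\end{lemma}

\begin{proof}
By reversing time, it is enough to treat heads. Let $M_i\to\infty$ and $\al_i\to0$, and let $w^i$ be any minimizer of the corresponding head, with stages $w^i_t$. We show that this head is regular for large $i$ and that its last stage tends to $\bar z$. Let $w$ be the minimizer of the entry problem. Its cost is finite, so $w_t\to\bar z$.

\emph{Convergence.} Truncations of $w$ are feasible for the heads, and $\ell\ge0$ on $S$. Thus the untilted cost of $w^i$ exceeds that of $w$ by at most $o(1)$. Every coordinatewise limit point of the $w^i$ therefore solves the entry problem and equals $w$. Subtracting the first $s$ stages gives
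$$\limsup_i\sum_{t=s}^{M_i-1}\ell(w^i_t)\le\sum_{t\ge s}\ell(w_t).$$
The right side tends to zero with $s$, and $\ell$ vanishes on $S$ only at $\bar z$. Hence $\max_{t<M_i}|w^i_t-w_t|\to0$. This proves the claim on the last stage.

\emph{Multipliers.} Let $\mathcal A$ be the set of constraints active at $\bar z$, and let $\bar\la$ be their multipliers in (A1). Consider $N$ consecutive stages close to $\bar z$. Only constraints from $\mathcal A$ can be active in them, and no other active constraint involves their inner variables. By (A2), every linear relation among active gradients has zero coefficients in these stages. Also by (A2), stationarity in the inner variables determines the multipliers of these stages as a continuous function of the stages. At the constant trajectory, this function has the value $(\bar\la,\dots,\bar\la)$. In particular, the multipliers along $w$ tend to $\bar\la$.

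Fix $s$ so large that, for large $i$, this applies to all stages $t\ge s$ of $w^i$ and gives multipliers close to $\bar\la$. The active gradients of the initial block and the first $s$ stages are independent at $w$, and hence at $w^i$. So all active gradients at $w^i$ are independent, and multipliers exist. For each fixed $t\ge s$, they converge to those of $w$. Stationarity in the variables of the first $s$ stages gives the same conclusion for the remaining multipliers. It follows that, for large $i$, the active constraints of $w^i$ are those of the truncation of $w$, and the active inequalities have positive multipliers. In the stages $t\ge s$, the active set is $\mathcal A$.

\emph{Second order.} Write $L_\la$ for the Lagrangian of one stage with multipliers $\la$. There is $\mu>0$ such that
\begin{equation}\label{secant}
L_\la(z')-L_\la(z)-\nabla L_\la(z)\cdot(z'-z)\ge\mu|z'-z|^2
\end{equation}
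whenever $\la$ is close to $\bar\la$, the points $z,z'$ are close to $\bar z$, and the constraints in $\mathcal A$ vanish at both. This follows from (A1), since the direction of $z'-z$ is close to the kernel of the active gradients at $\bar z$. We enlarge $s$ so that \eqref{secant} applies to the stages $t\ge s$ below.

Suppose that infinitely many of the heads are not regular. Along this subsequence, there are feasible points $w^i+v^i$ with $v^i\ne0$ and $\max_t|v^i_t|\to0$, which have the same active constraints as $w^i$ and whose cost exceeds the minimum by at most $|v^i|^2/i$. Indeed, if there is a second minimizer, take that one, as the first two steps apply to it too. Otherwise the Hessian condition fails, and we move slightly along the manifold of active constraints in a direction where it fails.

By stationarity, the excess cost is the sum, over the blocks, of the remainders in the first order Taylor expansions of their Lagrangians. Let $\rho_i$ be the norm of the part of $v^i$ in the first $s$ stages. Then \eqref{secant} gives
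$$-C\rho_i^2+\mu\sum_{t\ge s}|v^i_t|^2\le\frac{|v^i|^2}{i}\le\frac1i\Bigl(\rho_i^2+\sum_{t\ge s}|v^i_t|^2\Bigr)$$
with $C$ independent of $i$. Thus $\rho_i>0$ and $|v^i|/\rho_i$ is bounded for large $i$. A subsequence of $v^i/\rho_i$ converges coordinatewise to a nonzero square summable $v$, which the active gradients at $w$ annihilate. Each remainder, divided by $\rho_i^2$, tends to half the corresponding Hessian evaluated at $v$. Those with $t\ge s$ are nonnegative. By Fatou's lemma, the Hessian of the entry problem is nonpositive at $v$. This contradicts (A3).
\end{proof}

A \emph{$\de$-perturbation} of \eqref{PT} is obtained by replacing each cost and each constraint function, other than the box constraints, by a function at $C^2$-distance at most $\de$ on the cube of its block. The replacements may differ from one time step to the next.

\begin{theorem}\label{main}
Suppose that the $C^2$ data of \eqref{PT} satisfy {\rm(A1)--(A3)}. Then there are $\de>0$ and $T_0$ such that, for every $D$, there are $d$ and $\eta>0$ with the following property. For each $T\ge T_0$, each $\de$-perturbation of \eqref{PT} with polynomial data of degree at most $D$ has a unique minimizer $x^*$, and for its objective $f$, the polynomial
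$$f-f^*-\eta|X-x^*|^2$$
has a certificate of degree $d$. In particular, if the data of \eqref{PT} are polynomials themselves, then $d(T)$ is bounded for $T\ge T_0$.
\end{theorem}

\begin{proof}
We may work with the rotated costs. Indeed, rotate the perturbed problem by a fixed polynomial that is $C^2$-close to $P$. This changes its objective only by a constant, and it gives a small polynomial perturbation of the rotated data.

Take $\ep$ from Lemma \ref{head}. Decrease it so that minimizing
$$\ell(z)+\al\cdot(x-\bar x)-\al'\cdot(y-\bar x)$$
on $S$ is regular for all $|\al|,|\al'|\le\ep$. Let $T\ge2M+N$, and let $\al_M,\dots,\al_{T-M}$ have norm at most $\ep$. Cut the perturbed problem into \emph{pieces}: the head with tilt $\al_M$, the single stages $M\le t<T-M$ with tilts $\al_t,\al_{t+1}$, and the tail with tilt $\al_{T-M}$. The objectives of the pieces add up to $f$. For large $M$, and $\de$ small in terms of $M$, all pieces are regular by Lemma \ref{head} and stability.

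Minimize the pieces separately, and let $\Theta(\al)$ be the sum of their minima. Denote the minimizer of stage $t$ by $z_t=(x_t,u_t,y_t)$, and the free ends of the minimizers of head and tail by $y_{M-1}$ and $x_{T-M}$. As the minimizers are unique, $\Theta$ is differentiable, with
$$\nabla_{\al_t}\Theta=x_t-y_{t-1}\qquad(M\le t\le T-M).$$
Let $\al$ maximize $\Theta$ on the product of the closed $\ep$-balls. We claim that $M$ and $\de$ can be chosen, independently of $T$ and of the perturbation, so that $|\al_t|<\ep$ for all $t$.

If not, there is a sequence of counterexamples with $M\to\infty$ and with $\de\to0$ as fast as we wish. By Lemma \ref{head} and stability, we can arrange that the free ends of the untilted heads and tails tend to $\bar x$, and that the minimizers of the untilted stages tend uniformly to $\bar z$. Put $e_t:=\al_t\cdot(x_t-\bar x)$. Shrinking $\al_t$ cannot increase $\Theta$, so
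$$e_t\ge\al_t\cdot(y_{t-1}-\bar x).$$
Now compare the minimizer of each tilted piece with the minimizer of the same piece without tilt. Together with the last inequality, this gives
\begin{equation}\label{energy}
e_M\ge-o(1),\qquad e_{t+1}\ge e_t+\ell(z_t)-o(1),\qquad e_{T-M}\le o(1),
\end{equation}
uniformly in $t$.

Shift time so that $|\al_0|=\ep$, and pass to a coordinatewise limit. The limits $\al_t$ and $e_t$ are indexed by an interval of $\Z$ that contains $0$ and has at least $N+1$ elements. By stability, each limiting $z_t$ minimizes the unperturbed stage with tilts $\al_t,\al_{t+1}$. By \eqref{energy}, the bounded sequence $e_t$ satisfies $e_{t+1}\ge e_t+\ell(z_t)\ge e_t$. It is nonnegative at a finite left end of the interval and nonpositive at a finite right end. Towards an infinite end, $\ell(z_t)\to0$, so $z_t\to\bar z$ and $e_t\to0$. In every case, $e_t=0$ and $z_t=\bar z$ throughout.

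Thus $\bar z$ minimizes each stage both with and without its tilts. Hence $(\al_t,0,-\al_{t+1})$ is a linear combination of the active gradients at $\bar z$. Add these identities over any $N$ consecutive stages. The components in the inner variables cancel, so all coefficients vanish by (A2). Therefore all $\al_t$ are zero. This contradicts $|\al_0|=\ep$ and proves the claim.

Fix such $M$ and $\de$, and put $T_0:=2M+N$. At an interior maximum of $\Theta$, we have $x_t=y_{t-1}$ for all $t$. The minimizers of the pieces therefore join to a feasible trajectory $x^*$ of cost $\Theta(\al)$, which is the unique minimizer. Moreover, $f-f^*$ is the sum, over the pieces, of the objective minus its minimum. For data of degree at most $D$, the heads, the single stages and the tails lie in three compact families of regular sparse problems, none of which depends on $T$. Apply Lemma \ref{compact} to these families and add the certificates.
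\end{proof}

The term $\eta|X-x^*|^2$ shows that the relaxation also finds the trajectory. An optimal functional $\Lambda$ of the dual moment problem has $\Lambda(|X-x^*|^2)=0$, and hence $\Lambda(X)=x^*$.

For the rest of the paper, there are no inputs and no constraints besides the box, so a problem is a triple $(a,\ell,b)$. A \emph{cycle} is a sequence $x_0,\dots,x_k=x_0$ in $K^n$. Its \emph{mean cost} is $\frac1k\sum_{t<k}\ell(x_t,x_{t+1})$.

\begin{corollary}\label{generic}
Let $(a,\ell,b)$ be a $C^2$ triple. Suppose that, for some $\bar x$ interior to $K^n$, no cycle has mean cost below $\ell(\bar x,\bar x)$. Then every $C^2$-neighbourhood of $(a,\ell,b)$ contains a nonempty open set in which every polynomial triple satisfies $\limsup_Td(T)<\infty$.
\end{corollary}

\begin{proof}
By Theorem \ref{main}, it suffices to achieve (A1)--(A3) by arbitrarily small changes. Condition (A2) is empty. Move the origin to $\bar x$ and suppose $\ell(0,0)=0$. Since $\ell(0,x)+\ell(x,0)\ge0$, a linear rotation gives $\nabla\ell(0,0)=0$.

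\emph{Dissipativity.} Put $\ell_\eta:=\ell+\eta(|x|^2+|y|^2)$. Let $V(x)$ be the infimum of the $\ell_\eta$-costs of finite paths from $0$ to $x$. Closing such a path by one step shows that its cost is at least $\eta\sum|x_t|^2-C|x|^2$. The path with one step costs at most $C|x|^2$. So $V$ is finite, and only paths with $\sum|x_t|^2=O(|x|^2)$ matter. Moving the last point shows that $V$ is Lipschitz, and clearly $V(y)\le V(x)+\ell_\eta(x,y)$.

By scaling, the same two bounds hold for the quadratic Taylor polynomial of $\ell_\eta$ and paths in $\R^n$. The corresponding infimum $V_2$ is a quadratic form, being the decreasing limit of the quadratic forms obtained for paths of fixed length. The bound on $\sum|x_t|^2$ gives $V=V_2+o(|x|^2)$. By \eqref{W}, there is a polynomial $P$ with $|P-V|\le\frac\eta2|x|^2$. Then
$$\ell_{2\eta}(x,y)+P(x)-P(y)\ge\tfrac\eta2(|x|^2+|y|^2),$$
with equality at the origin. Thus $\ell_{2\eta}$ satisfies (A1). Replace $\ell$ by it and rotate. The entry and exit problems now have finite values, and minimizers exist by compactness.

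\emph{Uniqueness.} We use convexity in the manner of Ma\~n\'e \cite{mane}. Consider the separable Banach space of $C^2$ perturbations $(a',\ell',b')$ such that $\ell'$ and its gradient vanish at $\bar z$. Small ones preserve (A1). The values of the entry and exit problems are concave and bounded near the origin of this space, and hence continuous there. By Mazur's theorem \cite[Theorem 1.20]{ph}, such functions are G\^ateaux differentiable on a dense $G_\de$ set. Pass to a small perturbation at which both are differentiable.

Every minimizer of the entry problem gives the same derivative $a'(x_0)+\sum_t\ell'(z_t)$. Hence all minimizers have the same $x_0$ and the same set of stages other than $\bar z$. Every cycle which is not constantly $\bar x$ has positive cost and could be cut out. So a minimizer repeats no state except by staying at $\bar x$ forever. It is therefore determined by $x_0$ and its set of stages. The exit problem is treated alike.

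\emph{Nondegeneracy.} The stages $\zeta\ne\bar z$ of the two minimizers can accumulate only at $\bar z$. Add to $\ell$ a $C^2$-small nonnegative function which vanishes at $\bar z$ and, near each such $\zeta$, is a positive multiple of
$$|z-\zeta|^2+\sum_{i:\,|\zeta_i|=1}(1-z_i^2).$$
A series of bump functions with disjoint supports does this. Add to $a$ and $b$ small positive multiples of the squared distances to the optimal initial and terminal states. Then (A1) persists, the two minimizers remain the unique ones, and the multipliers of the active box constraints become positive. The Hessians were positive semidefinite on the directions considered in (A3). A direction in which a new Hessian vanishes must therefore be zero at the initial or terminal state and in all stages other than $\bar z$. The remaining stages contribute positive definite forms, so the direction is zero. This proves (A3).
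\end{proof}

\section{The Periodic Case}\label{periodic}

From now on, $n=1$. The only property of a certificate that we use is that it is a sum of nonnegative polynomials on the blocks. The lower bounds therefore hold for every splitting of this kind.

Suppose that $f_T-\ga$ has a certificate of degree $d$, where $d$ is at least the degrees of $a,\ell,b$. Collecting terms by blocks gives
$$f_T-\ga=H_{-1}(X_0)+\sum_{t=0}^{T-1}H_t(X_t,X_{t+1})+H_T(X_T)$$
with summands that are nonnegative on their cubes. By this identity, the difference between the terms to the left of time $t$ on the two sides depends on $X_t$ only. Hence there are univariate polynomials $p_t$ of degree at most $d$ with
\begin{equation}\label{pt}
H_{-1}=a-p_0,\qquad H_t=\ell(X,Y)+p_t(X)-p_{t+1}(Y),\qquad H_T=b+p_T-\ga.
\end{equation}
If $\ga\ge f_T^*-1$, then every $H_t$ is at most $1$ along an optimal trajectory $x^*$. Varying $x_t$ in $H_{t-1}\ge0$ and in $H_t\ge0$ then shows
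\begin{equation}\label{osc}
|p_t-p_t(x_t^*)|\le C\quad\text{on }K,
\end{equation}
where $C$ depends only on $(a,\ell,b)$.

Call a subset of $K^2$ \emph{thin} if finitely many lines parallel to the axes cover it.

\begin{lemma}\label{thin}
Let $D\ge5$. For all $\ell$ outside a null set $\mathcal N_D$ in the space of polynomials of degree at most $D$, the following holds. If $p_0,p_1,p_2$ are univariate polynomials of any degree such that
$$H:=\ell+p_0(X)-p_1(Y)\qquad\text{and}\qquad H':=\ell+p_1(X)-p_2(Y)$$
are nonnegative on $K^2$, then one of them has a thin zero set in $K^2$.
\end{lemma}

\begin{proof}
We may assume that $XY^{D-1}$ and $X^{D-1}Y$ occur in $\ell$. Suppose that neither zero set is thin. Zeros in the open square are singular points, and a squarefree polynomial has finitely many of these. So $H$ is divisible by $G^2$ for an irreducible $G$ involving both variables, and the same holds for $H'$.

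We first show $\deg H\le D$. Let $e$ and $e'$ be the degrees of $H(X,0)$ and $H(0,Y)$. If the claim fails, we may suppose by symmetry that $e>D$ and $e\ge e'$. If $e'\ge D$, give $X,Y$ the weights $e',e$. The leading form of $H$ is then $c_1X^e+c_2Y^{e'}$. If $e'<D$, use the weights $D-1,e-1$. The leading form is then $X(c_1X^{e-1}+c_2Y^{D-1})$. In both cases $c_1c_2\ne0$ and the leading form is squarefree, which contradicts $G^2\mid H$.

The polynomials of degree at most $D$ that are divisible by the square of a polynomial of degree $k$ form a semialgebraic set of dimension at most
$$\binom{k+2}2-1+\binom{D-2k+2}2.$$
This expression is convex in $k$. Since $D\ge5$, it is less than $\binom D2$ at $k=2$ and at $k=D/2$. Now $H$ and $\ell$ have the same $\binom D2$ coefficients of mixed monomials. So outside a null set of $\ell$, the factor $G$ is linear, and likewise for $H'$.

Differentiating along the two lines and eliminating $p_1'$ gives
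$$\partial_y\ell(c_1X+c_2,X)+\partial_x\ell(X,c_3X+c_4)=0$$
for some $c\in\R^4$. For fixed $c$, these are $D$ independent linear conditions on $\ell$, as one sees from polynomials $\ell$ in the first variable alone. Since $D>4$, the $\ell$ satisfying them for some $c$ form a null set.
\end{proof}

\begin{theorem}\label{necessary}
Let $D\ge5$, let $\ell\notin\mathcal N_D$ have degree at most $D$, and let $a,b$ be polynomials. Unless $d(T)\to\infty$, there is a cycle of least mean cost.
\end{theorem}

\begin{proof}
Take horizons $T\to\infty$ with bounded $d(T)$, and put $\ga:=f_T^*-1$. By \eqref{pt} and \eqref{osc}, both $p_0$ and $p_T-\ga$ are bounded. With $\bar p:=\frac1T\sum_{t<T}p_t$, we have
$$\frac1T\sum_{t=0}^{T-1}H_t=\ell+\bar p(X)-\bar p(Y)-\frac{p_T(Y)-p_0(Y)}T.$$
By \eqref{osc}, a subsequence converges to $H=\ell+p(X)-p(Y)-c\ge0$, where $p$ is a polynomial and $c$ is the limit of $f_T^*/T$ along the subsequence. So no cycle has mean cost below $c$.

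The sum of $H$ along an optimal trajectory is $o(T)$. Hence there are arbitrarily long paths on which this sum is arbitrarily small. By compactness, $H$ vanishes along an infinite path. By Lemma \ref{thin}, one of any two consecutive states on this path lies in a fixed finite set. Some state is repeated, and we obtain a cycle of mean cost $c$.
\end{proof}

The converse fails. If the horizon does not fit the period, an optimal trajectory may have to slip out of phase, and it can do so at many times for almost the same cost. Such slips are the discommensurations of the Frenkel--Kontorova model, and the comparison of maxima and minima used below comes from that theory \cite{al}. With two slips, $p_t$ has to imitate a function with two different second derivatives at one point. A related loss of smoothness is known in ergodic optimization \cite{bj}.

\begin{theorem}\label{exp}
For each $q\ge2$, there is a nonempty $C^2$-open set $\mathcal U$ of triples $(a,\ell,b)$ with the following properties. After a polynomial rotation, $\ell$ is nonnegative on $K^2$. It vanishes only at the steps of one interior cycle of period $q$, and its Hessian is positive definite there. Moreover, for polynomial triples in $\mathcal U$:
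\begin{enumerate}[\rm(i)]
\item If $D\ge5$, $\deg\ell\le D$ and $\ell\notin\mathcal N_D$, then $d(T)\to\infty$ along $T\equiv1\pmod q$.
\item If $q\ge3$, there is $c>0$ with $d(T)\ge e^{cT}$ for all large $T\equiv2\pmod q$.
\end{enumerate}
\end{theorem}

Polynomials are dense in $C^2$. So for every large $D$, the set $\mathcal U$ contains a nonempty open set of triples of degree at most $D$.

\begin{proof}
\emph{Construction.} Choose disjoint closed intervals $J_t\subseteq(-1,1)$ with interior points $c_t$, indexed by $t\in\Z/q\Z$. Choose closed intervals $J^-$ and $J^+$ in the interior of $J_0$, strictly to the left and to the right of $c_0$. We require:
\begin{enumerate}[(a)]
\item On each $J_t\times J_{t+1}$, the Hessian of $\ell$ is positive definite and $\partial_x\partial_y\ell<0$. Both $\ell$ and its gradient vanish at $(c_t,c_{t+1})$.
\item The minima of $a$, of $b$, and of $\ell$ on $J^-\times J^+$ lie in $(0,1)$.
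\item We have $\ell>10$ outside the interiors of these $q+1$ rectangles, $a>10$ outside the interior of $J^+$, and $b>10$ outside the interior of $J^-$.
\item We have $\ell(x,c_1)<1$ for $x\in J^+$ and $\ell(c_{-1},y)<1$ for $y\in J^-$.
\end{enumerate}
To obtain such a triple, let $\ell$ on $J_t\times J_{t+1}$ be a large multiple of
$$(x-c_t)^2-(x-c_t)(y-c_{t+1})+(y-c_{t+1})^2.$$
Then take $J^\pm$ close enough to $c_0$ for (d), and complete the data smoothly so that (b) and (c) hold.

Let $\mathcal U$ be a small neighbourhood of this triple. For a member of $\mathcal U$, the cost of cycles in $\prod_tJ_t$ has a critical point near the old one, which we again call $(c_t)$. Let $\bar\ell$ be its mean cost. Hermite interpolation gives a small polynomial $P$ of degree less than $2q$ with
$$P'(c_t)=-\partial_x\ell(c_t,c_{t+1})=\partial_y\ell(c_{t-1},c_t),\qquad P(c_{t+1})-P(c_t)=\ell(c_t,c_{t+1})-\bar\ell.$$
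After rotation by $P$ and $\bar\ell$, conditions (a)--(d) hold again. They imply the first assertions of the theorem. Rotation does not change $d(T)$, so we assume (a)--(d) and move the origin to $c_0$. All constants below are independent of $T$.

\emph{Paths in phase.} Call a path \emph{in phase} if it runs through the intervals $J_t$ in cyclic order. For $x\in J_0$, let $\Phi(x)$ be the least cost of an infinite path in phase starting at $x$. Let $\Psi(x)$ be the least cost of an infinite path in phase ending at $x$. By (a), each step of a path in phase costs an amount comparable to its squared distance from $(c_t,c_{t+1})$. One can also join the cycle in one step. Hence
\begin{equation}\label{quad}
\mu x^2\le\Phi(x),\Psi(x)\le Cx^2
\end{equation}
with $\mu>0$. For the same reasons, each step of an optimal path accounts for a fixed fraction of the remaining cost. So optimal paths approach the cycle at a uniform geometric rate. By joining two of them in the middle, we find $\theta<1$ with the following property. For $x,y\in J_0$ and each positive multiple $L$ of $q$, there is a path in phase of length $L$ from $x$ to $y$ of cost at most
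\begin{equation}\label{splice}
\Phi(x)+\Psi(y)+C\theta^L,
\end{equation}
whose first half follows the optimal path from $x$.

Since $\partial_x\partial_y\ell<0$, every path $(x_t)$ in phase satisfies
\begin{equation}\label{sub}
\operatorname{cost}\bigl(\max\{x_t,c_t\}\bigr)+\operatorname{cost}\bigl(\min\{x_t,c_t\}\bigr)\le\operatorname{cost}(x_t),
\end{equation}
the cost of $(c_t)$ being zero. In particular, a path in phase from $x\in J^+$ to $y\in J^-$ costs at least $\Phi(x)+\Psi(y)$. Put
$$A:=\min_{J^+}(a+\Phi),\quad B:=\min_{J^-}(\Psi+b),\quad W:=\min_{J^-\times J^+}\bigl(\Psi(x)+\ell(x,y)+\Phi(y)\bigr).$$
By (b)--(d), we have $A,B<2$ and $0<W<3$.

Let $W$ be attained at $(v_0,s_0)$. Let $s_0,s_1,\dots$ and $\dots,v_{-1},v_0$ be the optimal paths for $\Phi(s_0)$ and $\Psi(v_0)$. The first term in \eqref{sub}, applied to $(s_t)$, is at least $\Phi(s_0)$. So the second term vanishes, and $\xi_t:=s_t-c_t\ge0$. By (c) and (d), the path stays in the interiors of the $J_t$. Thus, for some $\kappa>0$,
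$$0=\partial_y\ell(s_t,s_{t+1})+\partial_x\ell(s_{t+1},s_{t+2})\le-\kappa\xi_t+C\xi_{t+1}.$$
Hence the $\xi_t$ are positive, and the ratios $\xi_{t+1}/\xi_t$ are bounded away from zero. The same holds for the numbers $c_{-t}-v_{-t}$.

\emph{The optimal value.} Let $T\equiv j\pmod q$, where $j=1$ in (i) and $j=2$ in (ii). Put $E:=A+jW+B<10$. By (c), a trajectory of cost at most $10$ consists of paths in phase from $J^+$ to $J^-$, separated by steps in $J^-\times J^+$. We call these steps \emph{slips}. Their number is congruent to $j$ modulo $q$, and hence at least $j$. Therefore $f_T^*\ge E$.

\emph{Proof of} (i). Suppose that $d(T)$ is bounded along a sequence of horizons $T\equiv1$. Take $\ga:=f_T^*-1/T$ and $t\equiv1\pmod q$ with $|t-T/2|\le q$. By \eqref{osc}, a subsequence of $(H_t,H_{t+1})$ converges to a pair $(H,H')$ of the form in Lemma \ref{thin}. The rotation can be absorbed into the univariate polynomials.

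Fix $k$. By \eqref{splice}, there is a trajectory of cost $E+o(1)$ whose only slip is $(v_0,s_0)$ and ends at time $t-kq$. For large $T$, it visits $s_{kq},s_{kq+1},s_{kq+2}$ at the times $t,t+1,t+2$. The nonnegative pieces in \eqref{pt} add up to $o(1)$ along it. Hence
$$H(s_{kq},s_{kq+1})=H'(s_{kq+1},s_{kq+2})=0\qquad\text{for all }k.$$
Since the $\xi_t$ are positive and tend to zero, neither zero set is thin. This contradicts Lemma \ref{thin}.

\emph{Proof of} (ii). Put $\ep:=e^{-c'T}$. Choose $c'>0$ so small that two things hold for large $T$. First, the error in \eqref{splice} is at most $\ep/2$ for $L\ge T/5$. Second, both $|s_{kq}|$ and $|v_{-kq}|$ fall below $\ep^{1/4}$ while $kq\le T/4$. Let $s$ and $v$ be the first terms of these two sequences that do so. By the bound on the ratios, $|s|$ and $|v|$ are comparable to $\ep^{1/4}$.

We may suppose $d(T)<\infty$. Let $d$ be the maximum of $d(T)$ and the degrees of the rotated data. Take $\ga:=E-\ep$ and $t\equiv1\pmod q$ with $|t-T/2|\le q$. Put $p:=p_t-A-W$. By \eqref{pt}, a path from time $0$ to the state $x$ at time $t$ costs at least $A+W+p(x)$, including the initial cost. A path from there to time $T$ costs at least $W+B-\ep-p(x)$, including the terminal cost.

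Apply this to paths which have one optimal slip near their middle and are otherwise given by \eqref{splice}. We get
$$-\Phi-2\ep\le p\le\Psi+\ep\quad\text{on }J_0.$$
Next, place the slip on the left so that the path follows $s_0,s_1,\dots$ and reaches $s$ at time $t$. This path costs at most $A+W-\Phi(s)+\ep$. Similarly, let the path on the right start at $v$ and follow the optimal path to $v_0$ before slipping. It costs at most $W+B-\Psi(v)+\ep$. Together with \eqref{quad}, we obtain
\begin{equation}\label{conflict}
|p(x)|\le Cx^2+2\ep\text{ on }J_0,\qquad p(s)\le-\mu s^2+\ep,\qquad p(v)\ge\mu v^2-2\ep.
\end{equation}

By Markov's inequality, $|p'''|=O(d^6)$ on $J_0$. The first bound in \eqref{conflict}, at $0$ and at $\pm\sqrt\ep$, gives $p(0)=O(\ep)$ and $p'(0)=O(d^6\sqrt\ep)$. By Taylor's formula, both $p(s)/s^2$ and $p(v)/v^2$ are therefore $\frac12p''(0)+O(d^6\ep^{1/4})$. But by \eqref{conflict}, they differ by at least $2\mu-O(\sqrt\ep)$. Hence $d^6\ep^{1/4}$ is bounded away from zero, and (ii) holds for any $c<c'/24$.
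\end{proof}

\end{document}
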